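# Vanishing step sizes in the projected Ishikawa algorithm: Banach versus Meir–Keeler contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Shahzad, Liou and Zhu combined Ishikawa steps, shrinking projections and a Meir–Keeler contraction $f$ to approximate a fixed point of a Lipschitzian pseudocontraction in a Hilbert space. Their step sizes $\alpha_n\le\beta_n$ stay away from zero, whereas Ishikawa's tend to zero. We keep their upper bound on the steps and ask when the lower bound can be removed. For Banach contractions $f$ and step sequences that both decrease to zero, we prove that the algorithm always converges strongly to a fixed point if and only if $\sum\alpha_n=\infty$. For Meir–Keeler contractions in infinite dimension, the exact condition is $\limsup\alpha_n>0$. Moreover, in infinite dimension the first criterion fails for every concave contraction gauge with slope one at the origin.

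## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T:C\to C$ is *pseudocontractive* if
$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad \forall x,y\in C,\tag{1.1}$$
that is, if $I-T$ is monotone. It is *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ on $C$. It is *nonexpansive* if one can take $L=1$, and a *Banach contraction* if one can take $L<1$. Its fixed point set is $\mathrm{Fix}(T)$.

The two-step iteration for Lipschitzian pseudocontractions goes back to Ishikawa.

**Theorem 1.1.** (**Ishikawa Algorithm**, [4]) *Let $C$ be compact and let $T:C\to C$ be a Lipschitzian pseudocontraction. Suppose that $0\le\alpha_n\le\beta_n\le1$, $\beta_n\to0$ and $\sum\alpha_n\beta_n=\infty$. Then, for every $x_0\in C$, the iteration*
$$y_n=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n$$
*converges strongly to a fixed point of $T$.*

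Compactness can be avoided by cutting $C$ with half-spaces and projecting onto what remains [14, 16]. Yao, Shahzad, Liou and Zhu [15] placed Ishikawa's step inside the shrinking projection method of Takahashi, Takeuchi and Kubota [11]. Like Kimura and Nakajo [5], they let a Meir–Keeler contraction move the point being projected.

**Theorem 1.2.** (**Projected Ishikawa Algorithm**, [15]) *Let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction with $L>1$ and $\mathrm{Fix}(T)\ne\emptyset$, and let $f:C\to C$ be a Meir–Keeler contraction. For $x_0\in C_0=C$, put*
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ C_{n+1}=\{z\in C_n:\|(1-\alpha_n)x_n+\alpha_nTy_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=\mathrm{proj}_{C_{n+1}}f(x_n).\end{cases}\tag{1.2}$$
*If $0<a<\alpha_n\le\beta_n<b<1/(\sqrt{1+L^2}+1)$, then $x_n$ converges strongly to the unique point $x^\dagger=\mathrm{proj}_{\mathrm{Fix}(T)}f(x^\dagger)$.*

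*Remark 1.3.* No step sequence satisfies the hypotheses of both theorems. This raises our question: for which vanishing steps does (1.2) still find $x^\dagger$, and does the answer depend on the kind of contraction used?

Two relaxations follow from known arguments. As in Kimura and Takahashi [6], the lower bound is needed only along a subsequence. For constant $f$, the usual estimate $\sum\|x_{n+1}-x_n\|^2<\infty$ shows that $\sum\alpha_n^2=\infty$ suffices. We know of no result for (1.2) with $\alpha_n\to0$ and nonconstant $f$. One might expect the kind of contraction to be irrelevant, since Suzuki [10] showed that convergence of Halpern's iteration carries over to Moudafi's viscosity method [9] with any Meir–Keeler contraction.

For (1.2) the kind of contraction does matter. Keeping the conditions $0<\alpha_n\le\beta_n\le b$, we prove the following.

- Let $f$ be a Banach contraction, and let $\{\sqrt{\alpha_n}\}$ and $\{\beta_n\}$ have bounded variation. Suppose that $\beta_n\to0$ or that $T$ is nonexpansive. Then $\sum\alpha_n=\infty$ gives convergence to $x^\dagger$, and this condition cannot be weakened (Theorem 3.2). It does not involve the contraction constant, and it is weaker than both $\sum\alpha_n\beta_n=\infty$ and $\sum\alpha_n^2=\infty$.
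- In infinite dimension, the algorithm succeeds for all $T$, $x_0$ and Meir–Keeler contractions $f$ exactly when $\limsup\alpha_n>0$ (Theorem 3.4).
- In infinite dimension, Theorem 3.2 fails for the class $\|f(x)-f(y)\|\le\varphi(\|x-y\|)$ whenever the concave gauge $\varphi$ has slope one at the origin (Theorem 3.5).

## 2. Preliminaries

Let $K\subset H$ be nonempty, closed and convex. For $x\in H$ and $y\in K$,
$$\langle x-\mathrm{proj}_Kx,\ y-\mathrm{proj}_Kx\rangle\le0,\tag{2.1}$$
and hence
$$\|y-\mathrm{proj}_Kx\|^2\le\|x-y\|^2-\|x-\mathrm{proj}_Kx\|^2.\tag{2.2}$$

Suppose that $F:K\to H$ is Lipschitzian and *$\kappa$-strongly monotone*, meaning $\langle Fx-Fy,x-y\rangle\ge\kappa\|x-y\|^2$ with $\kappa>0$. Then exactly one $z\in K$ satisfies $\langle Fz,y-z\rangle\ge0$ for all $y\in K$, because $\mathrm{proj}_K(I-\tau F)$ is a Banach contraction for small $\tau>0$.

A mapping $f:C\to C$ is a *Meir–Keeler contraction* if for every $\varepsilon>0$ there is $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$. Such a mapping is nonexpansive.

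**Lemma 2.1.** ([12]) *If closed convex sets $K_n$ decrease to $K\ne\emptyset$, then $\mathrm{proj}_{K_n}x\to\mathrm{proj}_Kx$ for every $x\in H$.*

**Lemma 2.2.** ([8, 10]) *A Meir–Keeler contraction $f:C\to C$ has a unique fixed point. For every $\varepsilon>0$ there is $r\in(0,1)$ such that $\|f(x)-f(y)\|\le r\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

**Lemma 2.3.** ([7, 13]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next fact is contained in the proof of Theorem 1.2 in [15]. We include a short argument.

**Lemma 2.4.** *Let closed convex sets $K_n\subset C$ decrease to $K\neq\emptyset$, let $f:C\to C$ be a Meir–Keeler contraction, and let $x_0\in C$. Then $x_{n+1}=\mathrm{proj}_{K_{n+1}}f(x_n)$ converges strongly to the unique point $u=\mathrm{proj}_Kf(u)$.*

*Proof.* The point $u$ exists and is unique because $\mathrm{proj}_Kf$ is a Meir–Keeler contraction. With $\varepsilon$ and $r$ as in Lemma 2.2,
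$$\|x_{n+1}-u\|\le\max\{\varepsilon,r\|x_n-u\|\}+\|\mathrm{proj}_{K_{n+1}}f(u)-u\|.$$
The last term tends to zero by Lemma 2.1. Hence $\{x_n\}$ is bounded and $\limsup\|x_n-u\|\le\varepsilon$. ∎

**Lemma 2.5.** *Let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction, $L\ge1$. Put $B=I-T$ and $G_\beta x=x-T(x-\beta Bx)$ for $\beta\in[0,1]$.*

*(i) $G_\beta$ is $(1+L^2)$-Lipschitzian, $G_0=B$, and $\|G_\beta x-G_{\beta'}x\|\le L|\beta-\beta'|\,\|Bx\|$.*

*(ii) $\langle G_\beta x-G_\beta x',x-x'\rangle\ge-\beta L(1+L)^2\|x-x'\|^2$. If $T$ is nonexpansive, then $G_\beta$ is monotone.*

*(iii) For $x^*\in\mathrm{Fix}(T)$,*
$$\langle G_\beta x,x-x^*\rangle\ge\tfrac\beta2\|G_\beta x\|^2+\tfrac\beta2(1-2\beta-\beta^2L^2)\|Bx\|^2.$$

*Proof.* The mapping $I-\beta B$ is $L$-Lipschitzian, and it is nonexpansive if $T$ is. This gives (i) and the last assertion of (ii).

Put $y=x-\beta Bx$ and $y'=x'-\beta Bx'$. Since $G_\beta x=\beta Bx+By$ and $B$ is monotone,
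$$\langle G_\beta x-G_\beta x',x-x'\rangle\ge\beta\langle By-By',Bx-Bx'\rangle.$$
This gives (ii). For $x'=x^*$, the right side equals $\beta\langle G_\beta x,Bx\rangle-\beta^2\|Bx\|^2$. By (i),
$$2\langle G_\beta x,Bx\rangle\ge\|G_\beta x\|^2+(1-\beta^2L^2)\|Bx\|^2.$$
This proves (iii), which is a form of Ishikawa's basic estimate. ∎

The following lemma is an analogue, for nested convex sets, of the relaxed quasi-orthogonality of Galerkin solutions due to Feischl [2]; see also [3] for nonlinear problems. We prove it with a Grünwald–Letnikov fractional difference.

**Lemma 2.6.** *For each $\rho\in(0,1)$ there are $\gamma\in(0,1)$ and $M_\rho>0$ with the following property. Let $f:C\to C$ be $\rho$-Lipschitzian, and let $K_1\supset\dots\supset K_N$ be closed convex subsets of $C$ containing a point $\zeta$. Let $\xi_0\in C$ and $\xi_n=\mathrm{proj}_{K_n}f(\xi_{n-1})$ for $1\le n\le N$. If*
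$$\|\xi_n-\zeta\|\le R,\qquad\langle f(\zeta)-\zeta,\xi_n-\zeta\rangle\le R^2\qquad(0\le n\le N),$$
*then $\sum_{n=1}^N\|\xi_n-\xi_{n-1}\|^2\le M_\rho R^2N^{1-\gamma}$.*

*Proof.* Choose $\gamma\in(0,1)$ with $\theta:=\cos(\pi\gamma/2)>\rho$. Write $(1-t)^\gamma=1-\sum_{j\ge1}c_jt^j$. Then $c_j>0$, $\sum c_j=1$, $c_1=\gamma$, and
$$\tau_n:=\sum_{j\ge n}c_j=\prod_{i=1}^{n-1}\Big(1-\frac\gamma i\Big)\le n^{-\gamma}.$$
For a finitely supported sequence $w:\mathbb Z\to H$, put
$$(Dw)_n=\sum_{j\ge1}c_j(w_n-w_{n+j}),\qquad E(w)=\sum_n\langle w_n,(Dw)_n\rangle=\frac12\sum_{n,j}c_j\|w_n-w_{n+j}\|^2.$$
The Fourier symbol $m(t)=(1-e^{it})^\gamma$ of $D$ satisfies $\operatorname{Re}m\ge\theta|m|$. Parseval's identity in the complexification of $H$ and the Cauchy–Schwarz inequality give, for finitely supported $h$ and $w$,
$$\Big|\sum_n\langle h_n,(Dw)_n\rangle\Big|\le\theta^{-1}E(h)^{1/2}E(w)^{1/2}.$$

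Take $w_n=\xi_n-\zeta$ for $0\le n\le N$ and $w_n=0$ otherwise. Take $h_n=f(\zeta+w_{n-1})-f(\zeta)$. Then $E(h)\le\rho^2E(w)$, so
$$(1-\rho/\theta)E(w)\le\sum_n\langle w_n-h_n,(Dw)_n\rangle.$$
The terms with $n<0$ or $n>N$ vanish, and the term with $n=0$ is at most $2R^2$. For $1\le n\le N$, all the points $\zeta+w_{n+j}$ lie in $K_n$. By (2.1), the $n$th term is then at most $\langle f(\zeta)-\zeta,(Dw)_n\rangle$. Since $\sum_{n=1}^N(Dw)_n=\sum_{n=1}^N\tau_nw_n$, we obtain
$$(1-\rho/\theta)E(w)\le R^2\Big(2+\sum_{n=1}^Nn^{-\gamma}\Big).$$
Finally, $E(w)\ge\frac\gamma2\sum_{n=1}^N\|\xi_n-\xi_{n-1}\|^2$. ∎

A *gauge* is a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)<t$ for $t>0$. We call $f$ a *$\varphi$-contraction* if $\|f(x)-f(y)\|\le\varphi(\|x-y\|)$. Gauges are continuous, so every $\varphi$-contraction is a Meir–Keeler contraction. If $\varphi'(0)<1$, it is a Banach contraction.

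**Lemma 2.7.** *Let $\psi$ be a bounded gauge. Define its radial mapping by $\Psi(0)=0$ and $\Psi(x)=\psi(\|x\|)x/\|x\|$. Then*
$$\|\Psi(x)-\Psi(y)\|\le2\psi(\|x-y\|/2).$$

*Proof.* Let $\omega$ be the measure on $(0,\infty)$ with $\omega((t,\infty))=\psi'_+(t)$. Then $\psi(r)=\int\min\{r,t\}\,d\omega(t)$. Hence $\Psi(x)=\int P_tx\,d\omega(t)$, where $P_t$ is the projection onto the closed ball of radius $t$ about $0$. Now use $\|P_tx-P_ty\|\le\min\{\|x-y\|,2t\}$. ∎

## 3. Main results

From now on, $T:C\to C$ is an $L$-Lipschitzian pseudocontraction with $L\ge1$ and $\mathrm{Fix}(T)\ne\emptyset$, and $f:C\to C$ is a Meir–Keeler contraction. We write $x^\dagger=\mathrm{proj}_{\mathrm{Fix}(T)}f(x^\dagger)$. The steps always satisfy
$$0<\alpha_n\le\beta_n\le b<\frac1{\sqrt{1+L^2}+1}.\tag{3.1}$$
In particular, $b<1/2$, $bL<1$ and $1-2\beta_n-\beta_n^2L^2>0$. Expanding the squares puts (1.2) in the following form.

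**Algorithm 3.1.** For $x_0\in C_0=C$, define
$$\begin{cases}g_n=G_{\beta_n}x_n,\\ C_{n+1}=\{z\in C_n:\langle g_n,x_n-z\rangle\ge\frac{\alpha_n}2\|g_n\|^2\},\\ x_{n+1}=\mathrm{proj}_{C_{n+1}}f(x_n).\end{cases}\tag{3.2}$$
We call the inequality defining $C_{n+1}$ the *$n$th cut*.

**Theorem 3.2.** *Let $f$ be a Banach contraction. Assume that*
$$\sum_n\big(|\sqrt{\alpha_{n+1}}-\sqrt{\alpha_n}|+|\beta_{n+1}-\beta_n|\big)<\infty,\tag{3.3}$$
*as is the case for nonincreasing steps. Assume also that $\beta_n\to0$ or that $T$ is nonexpansive. If $\sum\alpha_n=\infty$, then the sequence (3.2) converges strongly to $x^\dagger$.*

*If $\sum\alpha_n<\infty$, the conclusion fails for $C=H$, $T=0$ and $f\equiv x_0\ne0$.*

*Remark 3.3.* The following facts need only the standing assumptions. By Lemma 2.5(iii), $\mathrm{Fix}(T)\subset C_\infty:=\bigcap C_n$. By Lemma 2.4,
$$x_n\to u=\mathrm{proj}_{C_\infty}f(u).$$
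If $Tu=u$, it follows that $u=x^\dagger$. Moreover, the $n$th cut and Lemma 2.5(i) give
$$\alpha_n\|g_n\|\le2\|x_n-z\|\quad(z\in C_{n+1}),\qquad\|g_n\|\ge(1-bL)\|Bx_n\|.\tag{3.4}$$
Taking $z=u$, we see that $Tu\ne u$ forces $\alpha_n\to0$.

*Proof of Theorem 3.2.* In the stated example, $x_n=\prod_{k<n}(1-\alpha_k/2)\,x_0$. This proves the last assertion.

For the main assertion, we assume $Tu\neq u$ and prove $\sum\alpha_n<\infty$. We attach to each $C_k$ a regularization path in the sense of Browder [1] and Moudafi [9], and integrate the Ishikawa field along it. The cuts will be shown to use up this integral at a rate proportional to $\alpha_n$.

Let $\rho\in(0,1)$ be a Lipschitz constant of $f$, and put
$$A=I-f,\qquad\kappa=(1-\rho)/2,\qquad d_n=\|x_n-x_{n-1}\|.$$
By (3.3), $\beta_n$ has a limit $\beta_\infty$. By Remark 3.3, $\alpha_n\to0$ and $g_n\to g:=G_{\beta_\infty}u\ne0$.

**Step 1. Choice of constants and size of the steps.**

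The point $u-g$ belongs to $T(C)\subset C$. It satisfies the $n$th cut for all large $n$, because the two sides of that cut tend to $\|g\|^2$ and $0$. By Lemma 2.5(iii), $x^\dagger$ satisfies each cut strictly unless $Bx_n=0$, in which case $g_n=0$ and the cut is void. Therefore
$$p:=(1-t)x^\dagger+t(u-g)\in C_\infty$$
for some small $t>0$. Passing to the limit in the cuts gives $\langle g,u-x^\dagger\rangle\ge0$. Hence $\sigma:=\langle g,u-p\rangle>0$.

Fix $\Lambda>0$ with $\langle Au+\Lambda g,p-u\rangle<0$. By continuity and Lemma 2.5(ii), there are $r>0$ and $n_0\ge1$ such that the following hold for $n\ge n_0$ and $\beta\in J:=\{\beta_k:k\ge n_0\}$.

(a) $\|g_n\|\ge\|g\|/2$, $\ \langle g_n,x_n-p\rangle\ge\sigma/2$ and $\|x_n-u\|\le r$.

(b) $\langle Az+\Lambda G_\beta z,p-z\rangle<0$ for all $z\in C$ with $\|z-u\|\le2r$.

(c) $A+\lambda G_\beta$ is $\kappa$-strongly monotone for $0\le\lambda\le\Lambda$.

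Only (c) uses the hypothesis that $\beta_n\to0$ or $T$ is nonexpansive.

Below, $M$ denotes a positive constant that may change from line to line. It depends on the data fixed so far, but not on any index or on the parameters $\beta,\lambda,\varepsilon,\delta,N$.

Let $n\ge n_0$ and $t_n=\alpha_n\|g_n\|^2/(2\langle g_n,x_n-p\rangle)$. Then $t_n\le1$ because $p\in C_{n+1}$, and $t_n\le M\alpha_n$ by (a). The point $(1-t_n)x_n+t_np$ lies in $C_{n+1}$. Thus $\hat x=\mathrm{proj}_{C_{n+1}}f(x_{n-1})$ satisfies
$$\|f(x_{n-1})-\hat x\|\le\|f(x_{n-1})-x_n\|+M\alpha_n.$$
By (2.2), $\|\hat x-x_n\|^2\le M\alpha_n$. Since $\|x_{n+1}-\hat x\|\le\rho d_n$, we obtain
$$d_{n+1}\le\rho d_n+M\sqrt{\alpha_n}.\tag{3.5}$$

**Step 2. The paths and their work.**

For $k\ge n_0$, $\beta\in J$ and $\lambda\in[0,\Lambda]$, let $z(\lambda)=z_{k,\beta}(\lambda)\in C_k$ be the unique solution of
$$\langle Az(\lambda)+\lambda G_\beta z(\lambda),\,y-z(\lambda)\rangle\ge0,\qquad\forall y\in C_k.\tag{3.6}$$
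Take $y=p$. Then (c) shows that all these paths lie in one bounded set, while (a) and (b) give
$$\|z(\Lambda)-x_n\|>r\qquad(n\ge n_0).\tag{3.7}$$
Adding the inequalities (3.6) for any two parameters $\lambda,\lambda'$ and using (c), we get
$$\kappa\|z(\lambda')-z(\lambda)\|^2\le(\lambda'-\lambda)\langle G_\beta z(\lambda),z(\lambda)-z(\lambda')\rangle.\tag{3.8}$$
Hence $z$ is $M$-Lipschitzian, and $\kappa\|\dot z\|^2\le-\langle G_\beta z,\dot z\rangle$ almost everywhere.

For $\lambda\le\lambda'$, define the *work*
$$W[\lambda,\lambda']=W_{k,\beta}[\lambda,\lambda']=-\int_\lambda^{\lambda'}\langle G_\beta z(s),\dot z(s)\rangle\,ds\ \ge0,$$
and write $W_{k,\beta}=W_{k,\beta}[0,\Lambda]$. The Cauchy–Schwarz inequality gives
$$\int_\lambda^{\lambda'}\|\dot z\|\le M\,W[\lambda,\lambda']^{1/2}.\tag{3.9}$$
Consequently, for every $h\in H$,
$$\big|W[\lambda,\lambda']-\langle h,z(\lambda)-z(\lambda')\rangle\big|\le M\,W[\lambda,\lambda']^{1/2}\sup_{[\lambda,\lambda']}\|G_\beta z-h\|.\tag{3.10}$$

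We also have
$$|W_{k,\beta}-W_{k,\beta'}|\le M|\beta-\beta'|\qquad(\beta,\beta'\in J).\tag{3.11}$$
Indeed, let $\bar z=z_{k,\beta'}$. By (3.6), (c) and Lemma 2.5(i), both $\|z-\bar z\|$ and $\|G_\beta z-G_{\beta'}\bar z\|$ are at most $M|\beta-\beta'|$ on $[0,\Lambda]$. Moreover,
$$W_{k,\beta'}-W_{k,\beta}=\int_0^\Lambda\langle G_\beta z-G_{\beta'}\bar z,\dot z\rangle+\int_0^\Lambda\langle G_{\beta'}\bar z,\dot z-\dot{\bar z}\rangle.$$
Since $G_{\beta'}\bar z$ is bounded and $M$-Lipschitzian, integrating the last term by parts proves (3.11).

**Step 3. A run of cuts creates little new work.**

Let $n_0\le k\le l$, $\beta\in J$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is chosen below. Suppose that
$$\alpha_n\le\varepsilon^2,\qquad|\beta_n-\beta|\le\varepsilon,\qquad d_n\le\varepsilon\qquad(k\le n<l).\tag{3.12}$$
Write $G=G_\beta$, $z=z_{k,\beta}$ and $W[\cdot,\cdot]=W_{k,\beta}[\cdot,\cdot]$. For $k\le n<l$, inequality (2.1) and Lemma 2.5(i) give
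$$\langle Ax_n,x_n-y\rangle\le\varepsilon\|x_n-y\|\qquad(y\in C_n),\tag{3.13}$$
$$\|g_n-Gy\|\le M(\varepsilon+\|x_n-y\|)\qquad(y\in C).\tag{3.14}$$

We first show that a cut can reach the path only near the current iterate:
$$z(\lambda)\in C_n,\quad\langle g_n,x_n-z(\lambda)\rangle\le\tfrac{\alpha_n}2\|g_n\|^2\quad\Longrightarrow\quad\|x_n-z(\lambda)\|\le M\varepsilon.\tag{3.15}$$
Put $w=x_n-z(\lambda)$. By (c), (3.6), (3.13) and (3.14),
$$\kappa\|w\|^2\le\langle Ax_n+\lambda Gx_n,w\rangle\le M\varepsilon^2+M\varepsilon\|w\|,$$
which proves (3.15). Choose $\varepsilon_0$ so that the bound in (3.15) is at most $r$. By (3.7) and induction on $n$, we then have $z(\Lambda)\in C_l$.

For $k\le n\le l$ we may therefore define
$$\mu_n=\min\{\mu\in[0,\Lambda]:z([\mu,\Lambda])\subset C_n\}.$$
This sequence is nondecreasing, and $\mu_k=0$. Call $j\in[k,l)$ a *hit* if $\mu_{j+1}>\mu_j$.

At a hit, the point $\zeta_j=z(\mu_{j+1})\in C_{j+1}$ is a limit of points of $C_j\setminus C_{j+1}$. So it satisfies the $j$th cut with equality. With (3.15), this gives
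$$\|x_j-\zeta_j\|\le M\varepsilon,\qquad\langle g_j,y-\zeta_j\rangle\le0\quad(y\in C_{j+1}).\tag{3.16}$$

We claim that
$$W_{l,\beta}\le W_{k,\beta}-W[0,\mu_l]+M\varepsilon^2.\tag{3.17}$$
Let $\tilde z=z_{l,\beta}$. A solution of (3.6) that lies in $C_l$ also solves the inequality on $C_l$. Hence $\tilde z=z$ on $[\mu_l,\Lambda]$, and it suffices to prove $\tilde W:=W_{l,\beta}[0,\mu_l]\le M\varepsilon^2$.

This is trivial if $\mu_l=0$. Otherwise let $j$ be the last hit, so that $\tilde z(\mu_l)=\zeta_j$. For $\lambda\le\mu_l$, apply (3.8) to $\tilde z$ and use (3.14) and (3.16):
$$\kappa\|\tilde z(\lambda)-\zeta_j\|^2\le(\mu_l-\lambda)\langle G\zeta_j,\tilde z(\lambda)-\zeta_j\rangle\le M\varepsilon\|\tilde z(\lambda)-\zeta_j\|.$$
Thus $\|G\tilde z-g_j\|\le M\varepsilon$ on $[0,\mu_l]$. Since $\langle g_j,\tilde z(0)-\zeta_j\rangle\le0$, inequality (3.10) with $h=g_j$ gives $\tilde W\le M\varepsilon\tilde W^{1/2}$. This proves (3.17).

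**Step 4. Cuts of comparable depth use up work.**

In addition to (3.12), suppose that $\alpha_n\ge\delta\varepsilon^2$ for $k\le n<l$, where $\delta>0$. We claim that there is an integer $N=N(\delta)\ge2$, independent of $k,l,\beta,\varepsilon$, such that
$$j\text{ is a hit and }j+N<l\quad\Longrightarrow\quad W[\mu_{j+1},\mu_{j+N+1}]>\varepsilon^2.\tag{3.18}$$

Suppose that this work is at most $\varepsilon^2$. Put $\mu=\mu_{j+N+1}$ and $\zeta=z(\mu)\in C_{j+N+1}$. By (3.9) and (3.16), the arc from $\zeta_j$ to $\zeta$ stays within $M\varepsilon$ of $x_j$. So (3.14) and (3.10) give
$$\|g_j-G\zeta\|\le M\varepsilon,\qquad\langle g_j,\zeta_j-\zeta\rangle\le M\varepsilon^2.$$
For $j<n\le j+N$, put $w_n=x_n-\zeta$. Since $\langle g_j,x_n-\zeta_j\rangle\le0$, we obtain
$$\langle G\zeta,w_n\rangle\le M\varepsilon^2+M\varepsilon\|w_n\|.$$
By (3.6), $-\langle A\zeta,w_n\rangle\le\mu\langle G\zeta,w_n\rangle$. Together with (3.13), this yields
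$$(1-\rho)\|w_n\|^2\le\langle Ax_n-A\zeta,w_n\rangle\le M\varepsilon^2+M\varepsilon\|w_n\|.$$
Consequently, for $j<n\le j+N$,
$$\|w_n\|+\|g_n-G\zeta\|\le M\varepsilon,\qquad\langle G\zeta,w_n\rangle\le M\varepsilon^2,\qquad\langle f(\zeta)-\zeta,w_n\rangle\le M\varepsilon^2.$$
Also $\langle g_n,w_n\rangle\ge0$ because $\zeta\in C_{n+1}$. Hence $\langle G\zeta,w_n\rangle\ge-M\varepsilon^2$.

Lemma 2.6 applies to $x_{j+1},\dots,x_{j+N}$ with $R=M\varepsilon$. With the Cauchy–Schwarz inequality, it gives
$$\sum_{n=j+1}^{j+N-1}\|x_{n+1}-x_n\|\le M\varepsilon N^{1-\gamma/2}.$$
Now evaluate the $n$th cut at $x_{n+1}$ and sum over the same range. By (a),
$$\begin{aligned}\tfrac18(N-1)\delta\varepsilon^2\|g\|^2&\le\sum_n\langle g_n,x_n-x_{n+1}\rangle\\&\le\langle G\zeta,w_{j+1}-w_{j+N}\rangle+M\varepsilon\sum_n\|x_{n+1}-x_n\|\\&\le M\varepsilon^2N^{1-\gamma/2}.\end{aligned}$$
This is impossible when $N$ is large in terms of $\delta$, and (3.18) follows.

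We deduce that
$$\frac1N\sum_{n=k}^{l-1}\alpha_n\le W_{k,\beta}-W_{l,\beta}+M\varepsilon.\tag{3.19}$$
We may assume $k<l$. Let $j_0$ be the first hit, or $j_0=l$ if there is none.

Consider first $k\le n<j_0$. The point $v=z(0)=\mathrm{proj}_{C_k}f(v)$ lies in $C_{n+1}$. Hence $v=\mathrm{proj}_{C_{n+1}}f(v)$ and $\|x_{n+1}-v\|\le\rho\|x_n-v\|$. Moreover, $\|x_k-v\|\le\rho(d_k+\|x_k-v\|)$, so $\|x_k-v\|\le M\varepsilon$. By (3.4) and (a),
$$\sum_{k\le n<j_0}\alpha_n\le M\varepsilon.$$

If $j_0<l$, then, as long as $j_i+N<l$, let $j_{i+1}$ be the last hit in $(j_i,j_i+N]$. By (3.18), this hit exists and $W[\mu_{j_i+1},\mu_{j_{i+1}+1}]>\varepsilon^2$. If the process ends at $j_m$, then $l-j_0\le(m+1)N$ and $m\varepsilon^2\le W[0,\mu_l]$. Thus
$$\sum_{j_0\le n<l}\alpha_n\le N\big(W[0,\mu_l]+\varepsilon^2\big).$$
These two estimates and (3.17) prove (3.19).

**Step 5. Summation.**

Put $k_0=n_0$ and $a_i=\sqrt{\alpha_{k_i}}$. Let $k_{i+1}$ be the least $n>k_i$ with
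$$|\sqrt{\alpha_n}-a_i|+|\beta_n-\beta_{k_i}|>a_i/2.$$
It exists because $\alpha_n\to0$. By (3.3),
$$\sum_i a_i<\infty,\qquad\sum_i|\beta_{k_{i+1}}-\beta_{k_i}|<\infty.$$
By (3.5), there is a constant $M_1\ge1$ such that
$$d_n\le\rho^{n-k_i}d_{k_i}+M_1a_i\qquad(k_i\le n\le k_{i+1}).$$
In particular, $d_{k_{i+1}}\le\rho d_{k_i}+M_1a_i$, and so $\sum_id_{k_i}<\infty$.

Let $l_i$ be the least $n\in[k_i,k_{i+1}]$ with $\rho^{n-k_i}d_{k_i}\le a_i$, or $l_i=k_{i+1}$ if there is none. Take $\beta=\beta_{k_i}$, with $i$ so large that $d_{k_i}+(M_1+1)a_i\le\varepsilon_0$.

On $[k_i,l_i)$, condition (3.12) holds with $\varepsilon=d_{k_i}+(M_1+1)a_i$. On this interval we also have $\alpha_n\le\frac32a_i\le\frac32\rho^{n-k_i}d_{k_i}$, so these steps sum to at most $Md_{k_i}$.

On $[l_i,k_{i+1})$, the hypotheses of Step 4 hold with $\varepsilon=(M_1+1)a_i$ and the fixed value $\delta=(2M_1+2)^{-2}$.

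Apply (3.17) to the first interval and (3.19) to the second, and then use (3.11). With $V_i=W_{k_i,\beta_{k_i}}\ge0$, we obtain
$$\frac1N\sum_{n=k_i}^{k_{i+1}-1}\alpha_n\le V_i-V_{i+1}+M\big(a_i+d_{k_i}+|\beta_{k_{i+1}}-\beta_{k_i}|\big).$$
Summing over all large $i$ gives $\sum\alpha_n<\infty$. Therefore $\sum\alpha_n=\infty$ forces $Tu=u$, and then $u=x^\dagger$ by Remark 3.3. ∎

For the whole Meir–Keeler class in infinite dimension, no vanishing step sequence is adequate.

**Theorem 3.4.** *(i) If $\limsup\alpha_n>0$, then the sequence (3.2) converges strongly to $x^\dagger$ for every Meir–Keeler contraction $f$.*

*(ii) Let $\alpha_n\to0$, let $C=H$ be infinite-dimensional, and let $T=0$. Then there are a Meir–Keeler contraction $f$ and a point $x_0$ for which the limit of (3.2) is not a fixed point of $T$.*

*Proof.* Part (i) follows from Remark 3.3.

For (ii), take an orthonormal system $e,e_0,e_1,\dots$ and a strictly decreasing sequence $r_n\to0$ with $r_n^2\ge\alpha_n$. Choose $c_j>0$ with $\sum_{j\ge0}c_j=1$ and $\sum_{j>n}c_j\le1-r_{n+1}/r_n$ for all $n$. Then
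$$\psi(r)=\sum_jc_j\min\{r,r_j\}$$
is a bounded gauge, and $\psi(r_n)\ge r_n\sum_{j\le n}c_j\ge r_{n+1}$.

Let $S$ be the bounded linear operator with $Se_n=(r_{n+1}/\psi(r_n))e_{n+1}$ that vanishes on the orthogonal complement of $\{e_n\}$. Then $\|S\|\le1$. By Lemma 2.7,
$$f(x)=e+S\Psi(x-e)$$
is a Meir–Keeler contraction.

The points $x_n=e+r_ne_n$ satisfy $f(x_n)=x_{n+1}$. Since $T=0$, we have $g_k=x_k$. For $n>k$,
$$\langle x_k,x_k-x_n\rangle=r_k^2\ge\tfrac{\alpha_k}2(1+r_k^2)=\tfrac{\alpha_k}2\|x_k\|^2.$$
By induction, $f(x_n)\in C_{n+1}$ and $\{x_n\}$ is the sequence (3.2). Its limit is $e\ne0$. ∎

In that example, $f$ was adapted to the steps. We now prescribe the gauge instead.

**Theorem 3.5.** *Let $C=H$ be infinite-dimensional and let $\varphi$ be a gauge with $\varphi'(0)=1$. There are a $\varphi$-contraction $f$, a nonexpansive $T$ with a fixed point, a point $x_0$, and nonincreasing steps $\alpha_n=\beta_n\le b$ such that*
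$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\|x_n-Tx_n\|\to1.$$

*Proof.* We first construct the sequence and the steps. The function $\psi(r)=\frac12\min\{\varphi(2r),1\}$ is a bounded gauge. Put
$$\eta(r)=\big(2-2\psi(r)^2/r^2\big)^{1/2}.$$
Then $\eta$ is positive and nondecreasing, and $\eta(r)\to0$ as $r\to0$.

Choose an infinite set $\mathcal I\subset\mathbb N$ with $\sum_{i\in\mathcal I}\eta(2^{-i})<\infty$. Let $\{r_n\}$ list the numbers $2^{-i}$ in decreasing order, with $2^{-i}$ appearing $\lceil4^i/\eta(2^{-i})\rceil$ times if $i\in\mathcal I$ and once otherwise. With $\eta_n=\eta(r_n)$,
$$r_n/2\le r_{n+1}\le r_n,\qquad\sum\eta_nr_n^2=\infty,\qquad\sum\eta_n^2r_n^2<\infty.$$

Put $t_n=\eta_n^2r_n^2$, $t_{-1}=t_0$ and $s_n=\sum_{k\ge n-1}t_k$. For an orthonormal system $e,e_0,e_1,\dots$, define
$$x_n=s_ne+r_ne_n,\qquad m_n=r_n(\eta_ne_n-\eta_n^2e_{n+1}),\qquad\nu_n=e+m_n,\qquad q_n=\frac{\nu_n}{\|\nu_n\|^2}.$$
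Define $\alpha_n=\beta_n>0$ by
$$\tfrac12\alpha_n(1+\alpha_n)=\langle\nu_n,x_n-x_{n+1}\rangle=t_{n-1}+\eta_nr_n^2+\eta_n^2r_nr_{n+1}.\tag{3.20}$$
These steps are nonincreasing, tend to zero, and have divergent sum. By deleting finitely many $r_n$ at the outset, we arrange that $\eta_0\le1/8$, $s_0\le1/2$ and $\alpha_0\le b$.

Next, we construct $T$. Put $y_n=x_n-\alpha_nq_n$ and prescribe
$$Tx_n=x_n-q_n,\qquad Ty_n=y_n-q_n,\qquad T(-e)=-e.$$
Let $y\in\{x_n,y_n\}$ and $y'\in\{x_k,y_k\}$ with $k\ne n$. Then
$$\langle m_n,y\rangle\ge\eta_nr_n^2-\|m_n\|^2,\qquad\langle m_n,y'\rangle\le|\langle m_n,m_k\rangle|\le2\eta_0^2\eta_nr_n^2.$$
Since $\|m_n\|^2\le2\eta_0\eta_nr_n^2$ and $1-2\eta_0^2\ge6\eta_0$, it follows that $\langle m_n,y-y'\rangle\ge2\|m_n\|^2$. In particular, $y\neq y'$. Also $|\langle e,y-y'\rangle|\le1$, and so
$$\langle q_n-e,y-y'\rangle=\frac{\langle m_n-\|m_n\|^2e,\,y-y'\rangle}{\|\nu_n\|^2}\ge\frac{\|m_n\|^2}{\|\nu_n\|^2}=\|q_n-e\|^2.$$
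Adding the inequality with $n$ and $k$ exchanged gives $2\langle q_n-q_k,y-y'\rangle\ge\|q_n-q_k\|^2$. This says that $\|Ty-Ty'\|\le\|y-y'\|$.

The distance between $x_n$ and $y_n$ is preserved. The inequality $\|Ty+e\|\le\|y+e\|$ is equivalent to $\langle\nu_n,y+e\rangle\ge1/2$, and it holds because $\langle\nu_n,y+e\rangle\ge1-\alpha_n$. By Lemma 2.3, $T$ extends to a nonexpansive mapping of $H$.

Now we construct $f$. Put $\lambda_n=1-s_{n+1}\in[1/2,1]$ and $h_n=r_{n+1}e_{n+1}+\lambda_nm_n$. All coordinates of $h_n$ are nonnegative, and
$$\|h_n\|^2\le r_n^2\big(\lambda_n^2\eta_n^2+(1-\lambda_n\eta_n^2)^2\big)\le r_n^2(1-\eta_n^2/2)=\psi(r_n)^2.$$
Hence $\|h_n-h_k\|^2\le\psi(r_n)^2+\psi(r_k)^2$ for $n\ne k$. By Lemma 2.3, there is a nonexpansive $h:H\to H$ with $h(\psi(r_n)e_n)=h_n$. By Lemma 2.7,
$$f(x)=e+h\big(\Psi(x-\langle x,e\rangle e)\big)$$
is a $\varphi$-contraction. It satisfies $f(x_n)=x_{n+1}+\lambda_n\nu_n$.

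Finally, we check that the algorithm produces $\{x_n\}$. At $x_k$ we have $g_k=(1+\alpha_k)q_k$. By (3.20), the $k$th cut is
$$\langle\nu_k,z-x_{k+1}\rangle\le0.$$
For $k<n$,
$$\langle\nu_k,x_{n+1}-x_{k+1}\rangle=s_{n+1}-s_{k+1}+\eta_k^2r_kr_{k+1}\le-t_k+t_k=0.$$
Thus $x_{n+1}\in C_{n+1}$. It is the projection of $f(x_n)$ onto the $n$th half-space, and hence onto $C_{n+1}$. By induction, $\{x_n\}$ is the sequence (3.2), and $\|x_n-Tx_n\|=\|q_n\|\to1$. ∎

*Remark 3.6.* Theorem 3.2 already fails for Meir–Keeler contractions in $\mathbb R^3=\mathbb C\times\mathbb R$. Take $T=0$ and
$$\alpha_n=\beta_n=\frac1{10(n+1)},\qquad f(w,t)=\Big(\frac{e^{2\pi i\sqrt2}\,w}{(1+|w|^6)^{1/6}},\,1\Big).$$
By Lemma 2.7, $f$ is a Meir–Keeler contraction. Its orbit from $(1,1)$ is $x_n=(r_ne^{2\pi i\sqrt2n},1)$, where $r_n=(n+1)^{-1/6}$. For $j\ge1$ and $q=r_{k+j}/r_k$,
$$\langle x_k,x_k-x_{k+j}\rangle=r_k^2\big(1-q\cos(2\pi\sqrt2j)\big)\ge r_k^2\max\{1-q,\ \sin^2(\pi\sqrt2j)\}.$$
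Since $\operatorname{dist}(\sqrt2j,\mathbb Z)\ge1/(4j)$, the second entry is at least $\frac14(k+1)^{-2/3}$ when $j\le(k+1)^{1/3}$. For larger $j$, the first entry is at least $(1-2^{-1/6})(k+1)^{-2/3}$. In both cases the inner product is at least $\alpha_k\ge\frac{\alpha_k}2\|x_k\|^2$. So the algorithm follows this orbit, whose limit $(0,1)$ is not a fixed point of $T$.

Theorems 3.2 and 3.5 have the following consequences.

**Corollary 3.7.** *Let $H$ be infinite-dimensional and let $\varphi$ be a gauge. The following are equivalent.*

*(i) The sequence (3.2) converges to $x^\dagger$ for all $C$, $T$ and $x_0$ as above, all $\varphi$-contractions $f$, and all nonincreasing steps satisfying (3.1), $\beta_n\to0$ and $\sum\alpha_n=\infty$.*

*(ii) $\varphi'(0)<1$.*

**Corollary 3.8.** *Let $H\neq\{0\}$, $\alpha_n=b(n+1)^{-s}$ and $\beta_n=b(n+1)^{-t}$, where $0<t\le s$ and $b$ is as in (3.1). The sequence (3.2) converges to $x^\dagger$ for all $C$, $T$, $x_0$ and Banach contractions $f$ if and only if $s\le1$.*

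For these steps, Ishikawa's condition $\sum\alpha_n\beta_n=\infty$ would require $s+t\le1$.

**Corollary 3.9.** *Let $f\equiv x_0$. Let the steps be nonincreasing and satisfy (3.1) and $\sum\alpha_n=\infty$. If $\beta_n\to0$ or $T$ is nonexpansive, then the sequence (3.2) converges strongly to $\mathrm{proj}_{\mathrm{Fix}(T)}x_0$.*

*Remark 3.10.* Two cases with $\alpha_n\to0$ and a Banach contraction $f$ are not settled here. One is that of steps violating (3.3). The other is that of $\lim\beta_n>0$ with $T$ not nonexpansive, where property (c) of Step 1 is not available.
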